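# Minimizing Multi-Sigmoidal Units and Tame Neural Networks from Complete Truth Tables: Inapproximability under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of finding a small neural network for a boolean function is studied here, when all $N$ entries of its truth table are given. Under the Exponential Time Hypothesis (ETH), no algorithm running in time $N^{o(\log\log N)}$ can distinguish functions represented by *one multi-sigmoidal unit with two components* from functions represented by *no network with $K$ units*. Here $K$ is any constant, depth and weights are unrestricted, and the activations come from any fixed tame (o-minimal) family. Examples are threshold, ReLU and logistic functions, and multi-sigmoidal functions with at most $K$ logistic components. Thus, under ETH, minimum network size has no polynomial-time approximation within any constant factor. The order of the exponent is optimal for this distinction, since two-component units can be recognized in time $N^{O(\log\log N)}$. In addition, minimizing the number of components of one unit, a problem left open by Drakopoulos, takes time $N^{\Theta(\log N)}$, the lower bound assuming the randomized ETH.

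## 1. Introduction

Drakopoulos [6] showed that one multi-sigmoidal unit represents any boolean function, provided that its activation has enough sigmoidal components. He left open how to find a weight vector that minimizes their number. He also suggested optimizing networks by using non-monotonic activations together with hidden units. His construction starts from a function known on its whole domain. The underlying question is therefore whether an economical representation can be found once nothing about the function is missing.

Here this question is answered negatively, assuming ETH. Given all $N=2^n$ values of a function of $n$ bits, no algorithm with running time $N^{o(\log\log N)}$ can distinguish a unit with two components from a function that no network of a prescribed constant size represents. This holds for every depth and for all activations in a fixed o-minimal family. A matching algorithm is given. The single-unit problem of [6] is also settled on boolean inputs: under the randomized ETH, exhaustive search over the orders induced by weight vectors is optimal up to a constant factor in the exponent.

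Hardness of training on a *sample* is well known [3, 5]. The closest result in form is that of Khot and Saket [16]: unless NP = RP, intersections of two halfspaces cannot be learned efficiently by functions of a constant number of halfspaces. Such results do not bound the cost for complete tables, where time $2^{O(n)}$ is polynomial. Lower bounds whose exponent grows with the dimension appear in [11, 10], for specially placed real points and an exact number of units. For truth tables, ETH-hardness was proved by Ilango for circuits computing partial functions [13] and for De Morgan formulas computing total functions [14], and by Glinskih and Riazanov for branching programs computing partial functions [12]. Those models have no real weights, and their size grows with $n$.

Three difficulties arise in the present setting. The weights of one unit must hide about $n\log n$ bits. The whole table must be written without knowing those bits. Finally, a competing network may combine several unrelated weight vectors through a curved decision boundary.

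Section 2 gives the definitions and proves four theorems. Section 3 contains an example and discusses the scope of the results.

## 2. Minimizing Multi-Sigmoidal Units and Neural Networks

Throughout, $f:\{0,1\}^n\to\{0,1\}$ is given by its table of length $N=2^n$, and logarithms are binary. Let $S$ be a continuous nondecreasing function with limits $0$ and $1$. A *multi-sigmoidal function with $k$ components* [6] is a continuous function made of $k$ consecutive pieces $S(a_ix-c_i)$, where the $a_i$ alternate in sign. A unit or network *represents* $f$ if its output is above $1/2$ on the ones of $f$ and below $1/2$ on the zeros.

**Definition 1** *Order the cube by the values $w\cdot x$, where $w$ makes them distinct. The least possible number of changes of $f$ along such an order is denoted by $\kappa(f)$.*

For nonconstant $f$, this is the least number of components in a unit that represents $f$. Indeed, after a small perturbation of the weights, $k$ monotone pieces allow at most $k$ changes. Conversely, one steep component at each change gives any desired accuracy.

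**Definition 2** *Fix an o-minimal expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals. A family of sets or functions is* tame *if it is defined by one first-order formula with varying real parameters. A tame family $\mathcal F$ of subsets of $\mathbb R^K$* represents *$f$ if there are $F\in\mathcal F$ and a linear map $W:\mathbb R^n\to\mathbb R^K$ such that $f(x)=1$ exactly when $Wx\in F$.*

Feedforward networks with at most $K$ units and activations from a tame family are covered by one such $\mathcal F$. The rows of $W$ are the weights from the inputs to the units. The remaining weights, the biases and the coefficients of the activations are the parameters. The real field with exponentiation is o-minimal [19], so all the activations named in the abstract are included.

By the sparsification lemma [15], ETH implies that satisfiability of 3-CNF formulas with at most $m$ variables and $m$ clauses cannot be decided in time $2^{o(m)}$. The randomized ETH implies the same for bounded-error randomized algorithms.

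**Theorem 1** *Let $\mathcal F$ be a tame family that represents every $f$ with $\kappa(f)\le2$. Under ETH, no algorithm running in time $N^{o(\log\log N)}$ accepts every table with $\kappa(f)\le2$ and rejects every table that $\mathcal F$ does not represent.*

Four lemmas precede the proof. The first two show that a tame set cannot separate a long sum of finite sets from a comparatively small translate of it. The other two obtain such a translate from an unsatisfiable formula.

For a nonempty compact $A\subset\mathbb R^K$, write $\langle A\rangle=\operatorname{conv}(A-A)$. This is the unit ball of a norm on its span. A vector $\zeta$ belongs to $\langle A\rangle$ if and only if $|\lambda(\zeta)|\le\max\lambda(A)-\min\lambda(A)$ for every linear functional $\lambda$. By Auerbach's lemma, a normed space of dimension $k$ has functionals $\lambda_1,\dots,\lambda_k$ of dual norm one such that

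$$\|a\|\le\sum_h|\lambda_h(a)|\qquad\text{for all }a.\tag{1}$$

Below, a path is identified with its image when sums and differences are formed. Sums of suitably independent continua are known to have interior [1]. What is needed here is a bound on their thickness in one direction.

**Lemma 1** *Let $\zeta\ne0$, let $M>0$, and let $\gamma_0,\dots,\gamma_K$ be continuous paths in $\mathbb R^K$ with sum $U$. Suppose that:*

*(i) along each path, every linear functional has at most $c$ monotone pieces;*

*(ii) for every $x$, the set $\{s:x+s\zeta\in U\}$ has measure at most $c$;*

*(iii) $M\zeta\in\langle\gamma_i\rangle$ for every $i$.*

*Then $M\le2\Lambda^K$, where $\Lambda=K(c+K)$.*

**Proof**
Some closed neighbourhood $U_\epsilon$ satisfies (ii) with $c+1$. Otherwise there are offending lines through points $x_k\in U_{1/k}$, and we may assume $x_k\to x$. Their parameter sets lie in $\{s:x+s\zeta\in U_{1/k+|x_k-x|}\}$. The measures of these sets tend to a limit of at most $c$, a contradiction.

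Take a smooth $\chi:\mathbb R^K\to[0,1]$ that equals $1$ near $U$ and vanishes outside $U_\epsilon$. Put

$$\psi(x)=\int_{-\infty}^0\chi(x+s\zeta)\,ds.$$

Then $0\le\psi\le c+1$, and the vector field $\psi\zeta$ has divergence $\chi$.

Replace each path by a fine inscribed polygon whose vertices include finitely many points witnessing (iii). Append $K$ short, linearly independent edges to each polygon. Now $\chi=1$ on the sum of the paths, (iii) still holds, and (i) holds with $c+K$. Each $\langle\gamma_i\rangle$ is the unit ball of a norm $\|\cdot\|_i$ on $\mathbb R^K$. A functional of dual norm one varies by at most $1$ on each monotone piece. Hence, by (1), $\gamma_i$ has length at most $\Lambda$ in its own norm.

Let $\Delta>0$ be the largest absolute determinant of $K$ chords taken from $K$ different paths. Renumber the paths so that it is attained by chords $v_1,\dots,v_K$ of $\gamma_1,\dots,\gamma_K$. For distinct indices $i_1,\dots,i_K$, multilinearity gives

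$$|\det(a_1,\dots,a_K)|\le\Delta\prod_l\|a_l\|_{i_l}.\tag{2}$$

Let $\beta_j:[0,1]\to\mathbb R^K$ run piecewise linearly along $\gamma_j$ with $\beta_j(1)-\beta_j(0)=v_j$. Fix $x_0\in\gamma_0$ and set $\Phi(t)=x_0+\sum_j\beta_j(t_j)$ on $[0,1]^K$. Then

$$\int\det D\Phi=\det(v_1,\dots,v_K)=\pm\Delta.$$

Since $\chi\circ\Phi=1$, Stokes' theorem equates this integral with the flux of $\psi\zeta$ through the images of the $2K$ faces of the cube. (Apply it on the boxes where $\Phi$ is affine; inner faces cancel.) A face on which $t_j$ is fixed contributes, in absolute value, at most

$$(c+1)\int\bigl|\det\bigl(\zeta,(\beta_l'(t_l))_{l\ne j}\bigr)\bigr|\le(c+1)\,\Delta\,\|\zeta\|_0\,\Lambda^{K-1},$$

by (2). As $\|\zeta\|_0\le1/M$, it follows that $M\le2K(c+1)\Lambda^{K-1}\le2\Lambda^K$. Q.E.D.

The next lemma is related to the o-minimal Littlewood–Offord problems of [9], which bound the probability of landing exactly in a definable set. Its proof uses three published results.

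- **Erdős [8].** Given $T$ reals of absolute value at least $\eta>0$, a uniformly random subset sum lies in a given half-open interval of length $\eta$ with probability at most $T^{-1/2}$.
- **Chernikov and Starchenko [4, Section 4],** specialized to o-minimal structures and finitely supported measures. For every tame family of relations $R\subseteq(\mathbb R^K)^{K+1}$, there are $\delta>0$ and a tame family $\mathcal E$ with the following property. If $\xi_0,\dots,\xi_K$ are independent, finitely supported random points and $(\xi_0,\dots,\xi_K)\in R$ always, then there are $E_i\in\mathcal E$ with $\Pr[\xi_i\in E_i]\ge\delta$ and $E_0\times\dots\times E_K\subseteq R$.
- **Cell decomposition and monotonicity [7, Chapter 3].** The members of a tame family split into a bounded number of cells. Each cell is the image of an open cube, possibly of dimension zero, under a homeomorphism from a tame family. The functions in a tame family of functions of one variable have a bounded number of monotone pieces.

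**Lemma 2** *For every tame family $\mathcal F$ in $\mathbb R^K$ and every $C\ge1$ there is $J$ with the following property. Let $A_1,\dots,A_J\subset\mathbb R^K$ be finite and nonempty, let $a_j\in\mathbb R^K$, and let $\zeta_j\in C\langle A_j\rangle$. Put $U_j=a_j+\sum_{i\ne j}A_i$. Then no $F\in\mathcal F$ satisfies*

$$U_j\subseteq F\quad\text{and}\quad(U_j+\zeta_j)\cap F=\emptyset\qquad\text{for all }j.$$

**Proof**
Let $J=K(K+1)T+1$, where $T$ will be chosen last, and suppose that $F$ exists.

Among the vectors of all the sets $A_j-A_j$, choose a basis of their span with maximum volume. Remove a *group* of at most $K$ indices that supply this basis. Repeat with the remaining indices, for $(K+1)T$ rounds in all. Some index $j^*$ remains. Write $\zeta=\zeta_{j^*}$, which is necessarily nonzero.

By Cramer's rule, each vector of $A_{j^*}-A_{j^*}$ has coordinates in $[-1,1]$ in each of the chosen bases. Thus, whenever $\lambda(\zeta)=1$, every group has a basis vector $e$ with

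$$|\lambda(e)|\ge1/(CK).\tag{3}$$

For each group independently, choose one of its basis vectors uniformly, say $a-a'$ with $a,a'\in A_j$. Select $a$ or $a'$ by a fair coin, and add fixed points from the other sets of the group. Divide the groups into $K+1$ batches of $T$, and let $\xi_i$ be the sum of the points obtained in batch $i$.

Let $\lambda(\zeta)=1$. The number $T'$ of chosen vectors in a batch that satisfy (3) stochastically dominates a binomial variable with parameters $T$ and $1/K$. Given the choices of vectors, Erdős' inequality bounds the probability that $\lambda(\xi_i)$ lies in a closed interval of length $M$ by $(CKM+1)/\sqrt{T'}$. So, for fixed $M$,

$$\Pr[\lambda(\xi_i)\in[s,s+M]]\to0\quad\text{as }T\to\infty,\tag{4}$$

uniformly in $s$, in $\lambda$ and in all the given sets and vectors.

Fix points in the unused sets $A_j$, $j\ne j^*$. This gives a vector $\alpha$ such that $\alpha+\xi_0+\dots+\xi_K$ always lies in

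$$G=\{x\in F:x+\zeta\notin F\}.$$

The relations $\alpha+x_0+\dots+x_K\in G$ form a tame family, with $\alpha$, $\zeta$ and $F$ varying. By [4] and cell decomposition, there are cells $E_i$ from a fixed tame family such that

$$\Pr[\xi_i\in E_i]\ge\delta,\qquad\alpha+E_0+\dots+E_K\subseteq G.$$

Any $2K+2$ points of such a cell lie on a path inside it, namely the image of a polygon in the open cube. These paths form a tame family. So there is $c$ such that every linear functional has at most $c$ monotone pieces along each of them, and every member of $\mathcal F$ meets every line in at most $c$ intervals. Both $\delta$ and $c$ depend only on $\mathcal F$.

Choose $M>2(K(c+K))^K$, and then choose $T$ so that the probability in (4) is below $\delta$. Every $\lambda$ with $\lambda(\zeta)=1$ then varies by more than $M$ on the finite set $E_i\cap\operatorname{supp}\xi_i$. Hence $M\zeta\in\langle E_i\cap\operatorname{supp}\xi_i\rangle$. By Carathéodory's theorem, $2K+2$ points witness this. Join them by a path $\gamma_i\subseteq E_i$ as above.

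Conditions (i) and (iii) of Lemma 1 hold. On a line $x+s\zeta$, each interval of $F$ contributes at most its last unit of length to $G$, so (ii) holds as well. This contradicts the choice of $M$. Q.E.D.

Now let $\varphi$ be a 3-CNF formula with at most $m$ variables and $m$ clauses, where $m$ is large. Let $b=\lfloor\rho\log m\rfloor$ and $B=2^b$, where $\rho>0$ is a small constant depending on $K$. As in [17], divide the variables into $\lceil m/b\rceil$ blocks of $b$ bits, adding dummy variables if necessary. Block $i$ is regarded as an integer $X_i\in\{0,\dots,B-1\}$.

The *monomials* are $1$ and the powers $X_i^e$ with $1\le e\le K$. There are $d=\Theta(m/\log m)$ of them. A *polynomial* is an integer combination of these monomials, and its *height* is its largest absolute coefficient. Put

$$r=K+3K^K,\qquad\sigma=Kr+1,\qquad H=B^{(K+1)(K+r+2)}.$$

**Definition 3** *A polynomial $g$ of height at most $H$ is a* certificate *if there are a set $Q$ of at most $r$ blocks, including those that occur in $g$, and a list of at most $r$ clauses of $\varphi$ on these blocks, such that $g$ is nonzero at every assignment to $Q$ that satisfies the list.*

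A certificate has at most $\sigma$ monomials and is nonzero at every satisfying assignment of $\varphi$. The next proof defeats a bounded list of candidate assignments with one local condition, an idea that also occurs in [2].

**Lemma 3** *Let $\varphi$ be unsatisfiable. Let $u_1,\dots,u_K$ be real linear functionals on polynomials, each of absolute value at most $1$ on every monomial. Then some certificate $g$ has $|u_h(g)|\le B^{-K-1}$ for all $h$.*

**Proof**
Put $\eta=B^{-(K+r+2)}$ and $H_0=B\eta^{-K}$. Call a nonzero polynomial *null* if its height is at most $H_0$ and every $u_h$ has absolute value at most $\eta$ on it.

Any $K+1$ monomials support a null polynomial. Indeed, they have more than $H_0^{K+1}$ combinations with coefficients in $\{0,\dots,H_0\}$. The images of these under $(u_1,\dots,u_K)$ lie in $((2K+2)H_0/\eta)^K$ cubes of side $\eta$. Once $B\ge(2K+2)^K$, two combinations share a cube, and their difference is null.

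Let $I$ be a maximal set of monomials that supports no null polynomial. Then $|I|\le K$. Let $Q_0$ be the set of blocks occurring in $I$. Choose a null polynomial $g_i$ for every block, as follows.

- If $i\in Q_0$, it is supported on $1,X_i,\dots,X_i^K$. It has at most $K$ roots.
- If $i\notin Q_0$, it is supported on $I\cup\{X_i\}$. Its coefficient of $X_i$ is nonzero.

The equations $g_i=0$, $i\in Q_0$, are satisfied by at most $K^K$ assignments to $Q_0$. Each extends uniquely to a rational solution of all the equations $g_i=0$. Since $\varphi$ is unsatisfiable, the extension either gives some block a value outside $\{0,\dots,B-1\}$ or falsifies some clause. In the first case add that block to $Q_0$. In the second case list the clause and add its blocks.

This produces a set $Q$ of at most $r$ blocks. The $g_i$, $i\in Q$, have no common zero among the assignments to $Q$ that satisfy the list. There are at most $B^r$ such assignments.

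Choose $\theta_i$ independently and uniformly from $\{0,\dots,B^r\}$. At each of these assignments, $g=\sum_{i\in Q}\theta_ig_i$ vanishes with probability at most $1/(B^r+1)$. So some choice of $g$ vanishes at none of them. Its height is at most $rB^rH_0\le H$, and $|u_h(g)|\le rB^r\eta\le B^{-K-1}$. Q.E.D.

Certificates have large coefficients, while differences of boolean vectors have entries $0,\pm1$. Providing binary multiples of every monomial would cost a factor of order $\log m$ and cancel the gain from using blocks. Finite planes avoid this cost.

Take a prime $q$ between $B^{K+1}H$ and $2B^{K+1}H$. For small $\rho$ we have $q^2\le d$. Place the monomials, in order, at distinct points of $\lceil d/q^2\rceil$ disjoint affine planes over $\mathbb F_q$. A *slot* has one coordinate for each point and each line of these planes. Take $\sigma$ slots, with $t=\Theta(d)$ coordinates in all.

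For a monomial $\mu$, a slot, and a line $\ell$ through $\mu$, the vector

$$e_\ell-\sum_{\nu\in\ell\setminus\{\mu\}}e_\nu$$

in that slot is called a *copy* of $\mu$. Each slot has $q+1$ copies of $\mu$, and different copies of $\mu$ have disjoint supports. For a set $A$ of copies of $\mu$, let $z_A$ be their sum. Two kinds of vectors in $\{0,\pm1\}^t$ are now defined.

- The *short* vectors are $0$, the single copies, and the vectors $z_A-z_{A'}$, where $A$ and $A'$ are equally large sets of copies of one monomial.
- The *long* vectors are the sums $\sum_p\operatorname{sign}(c_p)z_{A_p}$, where $\sum_p c_p\mu_p$ is a certificate and $A_p$ consists of $B^{K+1}|c_p|$ copies of $\mu_p$ in slot $p$.

**Lemma 4** *(a) If $\varphi$ is satisfiable, some $v\in\mathbb R^t$ has $|v\cdot z|\le1$ for all short $z$ and $|v\cdot z|\ge B$ for all long $z$.*

*(b) If $\varphi$ is unsatisfiable and $v_1,\dots,v_K$ satisfy $|v_h\cdot z|\le1$ for all short $z$, then some long $z$ has $|v_h\cdot z|\le\sigma+1$ for all $h$.*

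**Proof**
(a) Let $X$ be a satisfying assignment. Give the point $\mu$ weight $\mu(X)/B^K\in[0,1]$, give unoccupied points weight $0$, and give each line the sum of the weights of its points. Every copy of $\mu$ then has value $\mu(X)/B^K$. A long vector obtained from $g$ has value $Bg(X)$, and $g(X)$ is a nonzero integer.

(b) Let $u_h(\mu)$ be the mean of $v_h\cdot z$ over all copies $z$ of $\mu$. Then $|u_h(\mu)|\le1$. Averaging $v_h\cdot(z_A-z_{A'})$ over all $A'$ of size $|A|$ gives

$$\bigl|v_h\cdot z_A-|A|\,u_h(\mu)\bigr|\le1.$$

For a long vector $z$ obtained from the certificate of Lemma 3, it follows that $|v_h\cdot z|\le B^{K+1}|u_h(g)|+\sigma\le\sigma+1$. Q.E.D.

**Proof of Theorem 1**
Let $C=2K(\sigma+1)+1$, and take $J$ from Lemma 2. Both are constants, so we may assume $B\ge2J$.

*A system of equations.* Take boolean variables $\tau\in\{0,1\}$ and $y,y'\in\{0,1\}^t$. We first express the condition

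$$y-y'\text{ is short if }\tau=0,\qquad y-y'\text{ is long if }\tau=1\tag{5}$$

as the solvability of a system of linear equations with $O(t)$ auxiliary boolean variables. Each gate of a circuit costs a constant number of variables. Indeed, $o=\mathrm{NAND}(a,a')$ holds exactly when $a+a'+2o-2=o'$ for some bit $o'$.

A short or long vector is supported on at most one plane in each slot. Let the auxiliary variables specify those planes, the entries there, and the sets of copies. For a long vector, let them also specify $g$, $Q$ and the list of clauses. Three checks are required.

1. *The specification is valid, given its list of clauses.* Exhaustive search checks this in time $(B\log m)^{O(1)}$, with an exponent depending only on $K$. For small $\rho$, this takes $O(\sqrt m)$ gates.
2. *The specified vector equals $y-y'$.* Decode each plane number into indicator bits, and use a constant number of gates per coordinate. This takes $O(t)$ gates.
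3. *Each listed clause belongs to $\varphi$.* Arrange the clauses in $\lceil\sqrt m\rceil$ rows of that length, repeating some if necessary. Select a row by indicator bits whose sum is $1$. The bits of the selected row are linear functions of the indicators. Comparing the listed clause with that row takes $O(\sqrt m\log m)$ variables.

The total is $O(t)$. Now add a *switch* $s\in\{0,1\}$ and variables $p,\bar p\in\{0,1\}^{4t}$, with the equations

$$p+\bar p=(y,y',\mathbf1-y,\mathbf1-y'),\qquad\sum_ip_i=2ts.$$

The vector $(y,y',\mathbf1-y,\mathbf1-y')$ has exactly $2t$ ones. So $p$ equals $s$ times this vector, and $\bar p$ equals $1-s$ times it. A boolean solution of the whole system is called a *state*, of *type* $\tau$. The switch of a state can be flipped, changing only $s$, $p$ and $\bar p$.

*The function.* Let $D$ be the set of sequences of $J$ states in which exactly one state has type $1$. This is the set of boolean solutions of a linear system in $n=\Theta(m/\log m)$ variables. Put $f(x)=1$ if $x\in D$ and the state of type $1$ has $s=0$. Put $f(x)=0$ at all other points of the cube. The table can be written in time $2^{O(n)}$.

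*Satisfiable formulas.* Take $v$ from Lemma 4(a). On $D$, the quantity

$$\sum_j s_j\,v\cdot(y_j-y_j')$$

is a linear function of the variables $p$ of the states. Its absolute value is at most $J-1$ on the ones of $f$, and at least $B-J+1>J$ on the zeros in $D$. A generic combination of the equations of $D$ is an affine function that vanishes on $D$ and nowhere else on the cube. Adding a large multiple of it moves all points outside $D$ out of $[-J,J]$. Thus $\kappa(f)\le2$.

*Unsatisfiable formulas.* Suppose that $W$ and $F\in\mathcal F$ represent $f$. Let $W_j$ be the part of $W$ acting on the $j$th state. Let $A_j$ be the image under $W_j$ of all states of type $0$.

Fix $j$. Turning the switch on changes $W_j$ by an affine function of $y,y'$ alone, say $\Gamma(y,y')=\beta+Vy+V'y'$. If $y-y'$ is short, then $\Gamma(y,y')\in\langle A_j\rangle$. In particular, this holds whenever $y=y'$. Moreover,

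$$\Gamma(y,y')=V(y-y')+\Gamma(y',y').\tag{6}$$

So $Vz\in2\langle A_j\rangle$ for every short $z$. Long vectors are linear combinations of short ones, so their images lie in the span of $\langle A_j\rangle$.

Take the functionals of (1) for the norm with unit ball $\langle A_j\rangle$, and extend them linearly to $\mathbb R^K$. Apply Lemma 4(b) to the functionals $\frac12\lambda_h\circ V$, adding zero functionals if there are fewer than $K$. This gives a long $z=y-y'$ with $\|Vz\|\le2K(\sigma+1)$. By (6),

$$\zeta_j:=\Gamma(y,y')\in C\langle A_j\rangle.$$

Let $a_j$ be the image of a state of type $1$ with these $y,y'$ and with $s=0$. Every point of $U_j=a_j+\sum_{i\ne j}A_i$ is the image of a one of $f$. Every point of $U_j+\zeta_j$ is the image of a zero. This holds for all $j$ and contradicts Lemma 2. Hence $\mathcal F$ does not represent $f$.

An algorithm as in the theorem would therefore decide $\varphi$ in time $2^{O(n)}+2^{o(n\log n)}=2^{o(m)}$. Q.E.D.

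To state the consequence for network size, let $s(f)$ be the least number of units in a feedforward network, of any depth, that represents $f$. The units may be threshold, ReLU or logistic units, in any fixed selection of these types. Alternatively, let $s(f)$ be the least total number of components in a multi-sigmoidal network whose basic function $S$ is definable. The latter measure charges for both hidden units and non-monotonicity.

**Theorem 2** *Assume ETH. For each of these measures and every function $h:\mathbb N\to\mathbb N$, no algorithm running in time $N^{o(\log\log N)}$ always outputs a number between $s(f)$ and $h(s(f))$. In particular, no constant approximation factor is achievable in polynomial time.*

**Proof**
If $\kappa(f)\le2$ then $s(f)\le3$. For ordinary units, two hidden units detect the two sides of an interval and an output unit combines them. Let $K=\max\{3,h(1),h(2),h(3)\}$, and accept when the output is at most $K$. This contradicts Theorem 1 for the family of networks of size at most $K$. Q.E.D.

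The order of the exponent in Theorem 1 cannot be improved.

**Theorem 3** *In time $N^{O(\log\log N)}$, one can decide whether $\kappa(f)\le2$ and, if so, find suitable weights.*

**Proof**
Assume that $f$ is nonconstant. Then $\kappa(f)\le2$ exactly when one of the sets $P=f^{-1}(1)$ and $P=f^{-1}(0)$ consists of the cube points in a slab $\theta_1\le w\cdot x\le\theta_2$. Try both sets.

Let $D$ be the set of cube points in the affine hull of $P$. It suffices to separate $P$ from $D\setminus P$. To remove the other points, combine integer equations of the hull using powers of a large base, and add a large multiple of the result. If $D=P$, this already gives a slab.

Otherwise, let $k$ be the dimension of the hull. Keep $k$ coordinates onto which it projects bijectively. Choose affinely independent $p_0,\dots,p_k\in P$. The matrix $A$ with rows $p_i-p_0$ is invertible and has entries $0,\pm1$.

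A separating $w$ cannot be constant on $P$, since it would then be constant on $D$. Scale it so that its values on $P$ have diameter $4n$, and round it to a nearest integer vector $\hat w$. This changes its value on any vector with entries $0,\pm1$ by at most $n/2$. Hence

$$A\hat w\in\{-5n,\dots,5n\}^k.$$

So $\hat w$ is one of at most $(10n+1)^n$ candidates, which can be listed using $A^{-1}$.

For each candidate, assign every $x\in D\setminus P$ to the upper or lower side of the slab, by comparing $\hat w\cdot x$ with the midpoint of the range of $\hat w$ on $P$. Under $w$, the distance of $x$ from the corresponding midpoint exceeds $2n$. Rounding changes the signed distance by at most $n$, so the right candidate assigns all sides correctly. Given the sides, finding a slab is a linear program with $O(N)$ constraints. The total time is $n^{O(n)}=N^{O(\log\log N)}$. Q.E.D.

The last theorem concerns the open problem of [6], where the number of components is unbounded. Its upper bound is the standard enumeration of orders (compare [18]).

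**Theorem 4** *A weight vector attaining $\kappa(f)$ can be found in time $N^{O(\log N)}$. Under the randomized ETH, no bounded-error algorithm finds such a vector, or computes $\kappa(f)$, in time $N^{o(\log N)}$.*

**Proof**
The order of the cube is determined by the cell containing $w$ in the arrangement of hyperplanes $z\cdot w=0$, $z\in\{0,\pm1\}^n\setminus\{0\}$. There are at most $3^{n^2}$ cells. They can be listed by inserting one hyperplane at a time and solving linear programs. This proves the upper bound.

*The function.* For the lower bound, divide the clauses of $\varphi$ into $k=\lceil\sqrt m\rceil$ groups of at most $k$ clauses. A *value* of a group is an assignment to its variables that satisfies its clauses. It is written as a string $a\in\{0,1\}^{3k}$, padded with zeros. We may assume that every group has a value.

Let $Y=\{0,1\}^{15k}$. Its coordinates are three *markers* $e_i,e_i^+,e_i^-$ for each group $i$, and two registers of $6k$ bits labelled $+$ and $-$. Each value $a$ of group $i$ has two *codes*, one for each sign. The code has marker $e_i^\pm$ on, has $(a,\mathbf1-a)$ in register $\pm$, and is zero elsewhere. Let $\mathcal C$ be the set of codes. Two codes *conflict* if their values disagree on a variable.

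For each ordered pair $(c,c')\in\mathcal C^2$, let $c''=c'$ if the codes conflict, and $c''=0$ otherwise. If $c$ belongs to group $i$, form a left and a right *domino* in $Y\times Y$:

$$\{(e_i,c''),(c,c'')\},\qquad\{(c'',e_i),(c'',c)\}.$$

Call $c$ their *head* and $c''$ their *base*. Repeat each domino $R=2^k$ times, obtaining a list of $G=2R|\mathcal C|^2$ dominoes. Append to the two points of each a common *tail*, chosen independently and uniformly from $\{0,1\}^\ell$, where $\ell=\lceil\log(48G^2)\rceil$. The resulting points are the ones of $f$. Here $n=30k+\ell=\Theta(\sqrt m)$.

In an order of the cube, call two consecutive ones a *link*. If the tails are distinct and there are $l$ links, the ones form $2G-l$ runs. The number of changes then lies between $2(2G-l)-2$ and $2(2G-l)$.

*Links between different dominoes.* Fix an order and reveal the tails one by one. Call a domino a *hit* if one of its points equals, or is next to, a point of an earlier domino. The conditional probability of this is at most $12G2^{-\ell}\le1/(4G)$. So the probability of at least $2n^2$ hits is at most $G^{2n^2}(4G)^{-2n^2}=16^{-n^2}$.

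Every link between different dominoes involves a hit, and a domino meets at most four links. Take a union bound over the orders and over the pairs of tails. For large $m$, with probability at least $0.9$, the tails are distinct and every order has at most $8n^2$ links between different dominoes. Assume this, and put $L=4kR|\mathcal C|$.

*Satisfiable formulas.* A satisfying assignment chooses two codes $c_i^+,c_i^-$ in every group. Let $Z$ be the real span of the vectors $c_i^\pm-e_i$. Adding a vector of $Z$ preserves the sum of each triple of markers. The coefficient of $c_i^\pm-e_i$ in that vector is the change in marker $e_i^\pm$.

So, from a point of $Y$ with at most one marker on, one can only move that marker within its triple. Moving it away from $e_i^\pm$ subtracts the chosen string $(a,\mathbf1-a)$ from register $\pm$, which is impossible for an unchosen code. Hence the class of $e_i$ in $Y$ modulo $Z$ is $\{c_i^-,e_i,c_i^+\}$, while $0$ and the unchosen codes are alone in their classes.

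Add four weight vectors at rapidly decreasing scales. The first separates all tails. The second is generic subject to being orthogonal to $Z\times Z$. The third gives the markers $e_i^\pm$ weight $\pm1$ in both factors. The fourth breaks remaining ties.

A domino with a chosen head has a base that is $0$ or unchosen. Its class, with its tail, therefore consists of three consecutive points in the order $c_i^-,e_i,c_i^+$. So all $L$ dominoes with chosen heads are links, and $\kappa(f)\le2(2G-L)$.

*Unsatisfiable formulas.* Fix an order induced by $w$. On each of the two factors $Y$, call a code of group $i$ *selected* if it is next to $e_i$ in the order induced on that factor. At most two codes per group are selected on each side. A domino can be a link only if its head is selected on its side. Each code heads $R|\mathcal C|$ dominoes on each side, so at most $L$ dominoes are links.

In fact, at most $L-R$ are links. This is clear if some group has fewer than two selected codes on some side. Otherwise, pick one selected code per group on each side. If no left code conflicted with a right code, the left and right values would coincide and would define a satisfying assignment. So some left code $c$, of group $i$, conflicts with some right code $c'$, of group $j$.

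Let $d_1$ be the weight of $c-e_i$ on the left, and $d_2$ the weight of $c'-e_j$ on the right. They are nonzero and $|d_1|\ne|d_2|$, because $w$ has no ties. Suppose $|d_1|>|d_2|$. For every tail, one of $(e_i,e_j)$ and $(c,e_j)$ lies strictly between $(e_i,c')$ and $(c,c')$. Thus $R$ left dominoes with a selected head are not links. The other case is symmetric.

For large $m$, every order therefore has at most $L-R+8n^2\le L-2$ links. Hence $\kappa(f)>2(2G-L)$.

The table is written in time $2^{O(\sqrt m)}$, and an optimal weight vector reveals $\kappa(f)$. An algorithm with running time $N^{o(\log N)}=2^{o(m)}$ would thus contradict the randomized ETH. Q.E.D.

## 3. Examples and Discussion

Parity, which is also considered in [6], illustrates Lemma 2. Divide $3J$ inputs into triples, and let $W$ be any linear map into $\mathbb R^K$. Let $A_j$ be the image of the even patterns of the $j$th triple, let $a_j=0$, and let $\zeta_j$ be the image of $111$. Since $111=\frac12(011+101+110)$, we have $\zeta_j\in\frac32\langle A_j\rangle$. The lemma shows, with no complexity assumption, that a fixed tame family cannot represent even parity for all input lengths, whatever real weights are used. In Theorem 1, an unsatisfiable formula plays the role of this linear identity.

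Some restriction on the activations is necessary. By the theorem of [6], one unit with an unlimited number of components represents every function, leaving no table to reject.

The difficulty begins with the second component. A table with $\kappa(f)\le1$ is recognized in polynomial time by linear programming. For two components the cost is $N^{\Theta(\log\log N)}$ under ETH, and relaxing the question to any bounded tame network does not reduce the order of the exponent. By Theorems 3 and 4, neither this distinction nor the computation of $\kappa$ is NP-hard unless all of NP has quasi-polynomial algorithms.

The results concern agreement on every entry of the table. They do not address fitting most entries, and the constructions use exponentially large weights. Theorem 1 is proved for constant network size; how fast that size may grow with $n$ remains open. It is also left open whether the deterministic ETH suffices in Theorem 4.

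## 4. Conclusion

Hidden units and non-monotonic activations can be exchanged for one another, but complete knowledge of a function does not make the best exchange easy to find. Under ETH, the minimum size of a threshold, ReLU, logistic or tame multi-sigmoidal network cannot be approximated within any constant factor in time polynomial in the truth table. Under the randomized ETH, minimizing the components of a single unit requires the same order of exponent as examining every order of its inputs that a weight vector can induce.
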